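# Tight Complexity of Dual-Quadratic Minimax Optimization with Exact Primal Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou recently proved that zero-respecting algorithms need $\Omega(\kappa LG\sigma^2\varepsilon^{-4})$ stochastic gradients for nonconvex-strongly-concave minimax optimization. That hard instance has an exact primal gradient, dual Hessian $-\mu I$, and at most four dual neighbors per primal coordinate. We determine the complexity of problems with these features when the algorithm is unrestricted. For every fixed coupling degree, under the same stationarity criterion and gap budget, it is
$$\Theta\big(\kappa^{1/4}LG\,\sigma^{1/2}\varepsilon^{-5/2}+\kappa\sigma^2\varepsilon^{-2}\big).$$
For arbitrary coupling to $m$ dual variables, the first term is multiplied by $m^{3/4}$. This is tight from logarithmic $m$ up to $m=\kappa\sigma^2/\varepsilon^2$, where the rate of SAPD+ is recovered. The algorithm reconstructs the dual gradient by randomized integration of primal gradients. The lower bounds hold for all randomized algorithms under additive Gaussian noise, with no logarithmic loss.

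## 1 Introduction

This paper concerns the *dual-quadratic* problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=H(x)+\langle q(x),y\rangle-\frac\mu2\|y\|^2.\tag{1}$$
Here $f$ is jointly $L$-smooth, $\mathcal Y$ is a box, and $\kappa=L/\mu$. Maximizing over $y$ adds a Huber penalty on the residual $q(x)$ to the nonconvex function $H$. The dual gradient measures this residual, and the primal gradient gives products with its Jacobian.

Zhou [17] used an objective of the form (1) to show that SAPD+ [16] is optimal among zero-respecting algorithms. The oracle in that proof randomizes only the dual gradient. An unrestricted algorithm could try to avoid this noise, since exact derivatives of $q$ determine $q$ up to a constant. Finitely many derivatives, however, determine it only approximately. This leads to the question:

> *What does dual noise cost in problem (1) when the primal gradient is exact?*

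Let $G$ bound the initial primal-dual gap, let $\sigma^2$ bound the variance, and put
$$T=\frac{LG}{\varepsilon^2},\qquad B=\frac{\kappa\sigma^2}{\varepsilon^2}.$$
The rate in [17] is $TB$. We show that the answer for bounded coupling degree is $\Theta(B+TB^{1/4})$. This class contains the instance of [17].

**Why the exponent is $1/4$.** A descent method takes about $T$ steps of length $\varepsilon/L$, and each step tolerates a model error of order $\varepsilon^2/L$. Measuring $q$ to this accuracy takes $B$ calls. Alternatively, an old measurement can be carried across $k$ steps by integrating the Jacobian. Randomized quadrature with $n$ nodes has error $k^2n^{-3/2}$ in units of the tolerance, so this takes $k^{4/3}$ calls. The two costs balance at $k=B^{3/4}$, giving $B^{1/4}$ calls per step. The lower bound forces every algorithm to pay one of these costs $\Omega(T/k)$ times.

**Contributions.**

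- **Bounded degree.** The optimal complexity is $\Theta(B+TB^{1/4})$, already for degree one.
- **Bounded dual dimension.** With $m$ dual variables and $\log B\lesssim m\le B$, it is $\Theta(B+Tm^{3/4}B^{1/4})$.
- **A separation.** At degree four, zero-respecting algorithms are slower than unrestricted ones by a factor $\Theta(\min\{T,B^{3/4}\})$.

Sections 2–4 give the model, prior work, and results. Section 5 proves the lower bounds and Section 6 matches them. The supporting estimates are proved in the appendices.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean or spectral, $Dq$ is the Jacobian of $q$, and $\Pi$ is the projection onto $\mathcal Y$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Problem classes

As in [17], a problem belongs to $\mathcal M(L,\mu,G)$ if:

1. $\mathcal Y$ is a bounded closed box containing $0$;
2. $f$ is $C^2$ near $\mathbb R^{d_x}\times\mathcal Y$, and on that set it is jointly $L$-smooth and $\mu$-strongly concave in $y$;
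3. every $f(\cdot,y)$ is bounded below, and $\max_yf(0,y)-\inf_xf(x,0)\le G$.

The function $\Phi(x)=\max_yf(x,y)$ is then differentiable and $L$-weakly convex, and $\Phi(0)-\inf\Phi\le G$.

For $f$ of the form (1), let $S_i$ be the set of primal coordinates on which $q_i$ depends. The *degree* of $f$ is the largest number of sets $S_i$ that contain any one coordinate. Among members of $\mathcal M(L,\mu,G)$ of the form (1), let $\mathcal S_s$ consist of those with degree at most $s$, and $\mathcal D_m$ of those with at most $m$ dual variables. All other dimensions are unrestricted.

### 2.2 Oracle model and criterion

A call at a feasible $(x,y)$ returns $\nabla_xf(x,y)$ exactly, together with an unbiased estimate of $\nabla_yf(x,y)$ whose variance is at most $\sigma^2$. Samples are independent and cannot be reused.

An algorithm is any measurable adaptive randomized procedure. It knows the class parameters, the dimensions, and the box, but not $H$, $q$, or the sets $S_i$. Only oracle calls are counted.

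Set $\eta=1/(2L)$ and $\Phi_\eta(x)=\min_z\{\Phi(z)+L\|z-x\|^2\}$. The complexity $\mathfrak N(\mathcal C)$ is the least deterministic call budget that guarantees
$$\mathbb E\|\nabla\Phi_\eta(\hat x)\|\le\varepsilon\tag{2}$$
for every problem in $\mathcal C$ and every such oracle.

### 2.3 Two results of Zhou

**(Z1)** [17, Theorem 1 and its proof]. Suppose $\kappa\ge370$, $T\ge440\cdot370$, and $\sigma\ge\varepsilon$. SAPD+, which is zero-respecting, achieves (2) on $\mathcal M(L,\mu,G)$ with $O(TB)$ calls. Every zero-respecting algorithm needs $\Omega(TB)$ calls on an instance of the form (1) with an exact primal gradient. In that instance $x_i$ enters only the components $q_{i-1}^\pm$ and $q_i^\pm$ of $q$, so the instance lies in $\mathcal S_4$.

**(Z2)** [17, Lemma 6]. If $f\in\mathcal M(L,\mu,G)$ and $\|\nabla^2_{xy}f\|\le\sqrt{\mu L}$ throughout its domain, then $\|\nabla\Phi\|\le2\|\nabla\Phi_\eta\|$ pointwise.

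## 3 Related Work

**Minimax lower bounds.** Li et al. [10] obtained a stochastic term $\kappa^{1/3}\varepsilon^{-4}$ for zero-respecting methods. Zhou [17] and Zhang, Wu, and Yang [15] raised it to $\kappa\varepsilon^{-4}$. The instance in [15] also has an exact primal gradient, but its hard chain sits in a nonquadratic dual term. Wu et al. [13] proved the $\kappa\varepsilon^{-4}$ bound for arbitrary randomized algorithms, with an upper bound matching up to logarithms. Their result concerns the general class and uses dense random embeddings. Specializing the upper bounds of [13, 16] to our setting leaves the rate at $\kappa\varepsilon^{-4}$.

**Variance reduction and composite methods.** Rates of order $\varepsilon^{-3}$ are available under mean-squared smoothness when a sample can be evaluated at two points [11]. Our oracle offers neither property. Our outer iteration is a trust-region form of the prox-linear method; see [4], and [14] for stochastic versions. The closest algorithmic idea is due to Arjevani et al. [1], who track a gradient by integrating Hessian-vector products and occasionally measuring it again.

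**Borrowed tools.** The $n^{-3/2}$ rate of randomized quadrature, and its lower bound by independent bumps, are due to Bakhvalov [2]. We also use Vandermonde recovery of sparse Jacobians [12], multilevel Monte Carlo [8], the Garnaev–Gluskin width bound [6], and binary indexing of partial sums [5]. Hidden random directions and soft projection come from the lower-bound technique of Carmon et al. [3]. Appendix B adapts the proof of the van Trees inequality [7].

## 4 Main Results

Throughout, $C_0$ is a sufficiently large absolute constant and
$$\min\{\kappa,T,B\}\ge C_0.\tag{3}$$

**Theorem 1 (Bounded degree).** *Under (3), for every fixed $s\ge1$,*
$$\mathfrak N(\mathcal S_s)=\Theta\left(\frac{\kappa^{1/4}LG\,\sigma^{1/2}}{\varepsilon^{5/2}}+\frac{\kappa\sigma^2}{\varepsilon^2}\right).$$
*Only the constant in the upper bound depends on $s$.*

**Theorem 2 (Bounded dual dimension).** *Under (3), if $C_0\log B\le m\le B$, then, with absolute constants,*
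$$\mathfrak N(\mathcal D_m)=\Theta\left(\frac{m^{3/4}\kappa^{1/4}LG\,\sigma^{1/2}}{\varepsilon^{5/2}}+\frac{\kappa\sigma^2}{\varepsilon^2}\right).$$
*The upper bound holds for all $1\le m\le B$. If $m\ge B$ and $\sigma\ge\varepsilon$, then $\mathfrak N(\mathcal D_m)=\Theta(\kappa LG\sigma^2\varepsilon^{-4})$.*

Both lower bounds use additive isotropic Gaussian dual noise. Their instances satisfy $\|\nabla^2_{xy}f\|\le\sqrt{\mu L}$. On the subclasses with this cross-derivative bound, (Z2) therefore gives the same rates for the criterion $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$.

*Table 1. Complexity of (2) with an exact primal gradient, under (3) and $\sigma\ge\varepsilon$.*

| Class | Algorithms | Complexity | Source |
|---|---|---|---|
| $\mathcal S_4$ | zero-respecting | $\Theta(TB)$ | [16, 17] |
| $\mathcal S_4$ | all | $\Theta(B+TB^{1/4})$ | Theorem 1 |
| $\mathcal D_m$, $m\ge C_0\log B$ | all | $\Theta(B+T\min\{m,B\}^{3/4}B^{1/4})$ | Theorem 2 |

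The first two rows give the separation stated in the introduction.

## 5 The Quadrature Chain

We first prove a normalized lower bound.

**Proposition 1.** *There are absolute constants $K_1\ge4$, $\bar L\ge2$, and $\gamma\in(0,1)$ with the following property. Let $V\ge1$, let $s,\ell,J$ be positive integers with $m=s\ell\ge200\log(5V)$, and set*
$$n=\lceil2V/s\rceil,\qquad k=K_1n^{3/4}.$$
*There is a random $\bar f\in\mathcal M(\bar L,1,6Jk)$ of the form (1), on a fixed domain, with degree at most $s$ and $m$ dual variables. Under dual noise $\mathcal N(0,(V/m)I_m)$, every algorithm making at most $JV/200$ calls satisfies $\mathbb E\|\nabla\bar\Phi(\hat x)\|\ge\gamma/100$.*

The primal variable is
$$x=(\tau,t,w,v_1,\dots,v_J)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^m\times(\mathbb R^d)^J,\qquad d=\lceil32\log(100J(JV+1))\rceil.$$
The scalar $\tau$ is a clock, and $t$ holds scaled copies of it. As the clock enters its $j$th window, $n$ small increments of $q$ add up to a random key. Dual maximization draws $w$ to a location determined by this key. That opens a lock, which lets the memory $v_j$ switch on and release the clock. Steps 1–3 build this mechanism, and Step 4 bounds the cost of opening the locks.

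### 5.1 Step 1: Writing the keys into the coupling

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The windows $W_j=(jk-k/2,jk+k/2)$, $j\in[J]$, are disjoint. Define
$$\chi(u)=\psi(2-4|u|/k),\qquad \phi_c(u)=\psi(2n-4n|u|/k-c+1)\quad(c\in[n]).$$
These functions are smooth. They equal $1$ for $|u|\le k/4$ and $0$ for $|u|\ge k/2$. At any $u$, at most one $\phi_c$ has a nonzero derivative of any positive order.

For $j\in[J]$, $b\in[\ell]$, and $c\in[n]$, draw $a_{jbc}\in[-1,1]^s$. All coordinates are independent with density $\cos^2(\pi a/2)$. Define $\zeta:\mathbb R^\ell\to\mathbb R^m$ and the keys $z_j\in\mathbb R^m$ blockwise by
$$\zeta_b(t_b)=\frac1{\sqrt{nm}}\sum_{j,c}a_{jbc}\,\phi_c(\sqrt\ell\,t_b-jk),\qquad (z_j)_b=\frac1{\sqrt{nm}}\sum_ca_{jbc}.$$
With $\mathbf e=\mathbf 1_\ell/\sqrt\ell$, we have $\zeta(\tau\mathbf e)=z_j$ whenever $|\tau-jk|\le k/4$.

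Let $R=1000$ and $\mathcal Y=[-R/\sqrt m,R/\sqrt m]^m$. At most one summand of $\zeta_b$ has nonzero derivatives at any point. Hence, for $y\in\mathcal Y$,
$$\|D\zeta\|\le\frac{C\sqrt n}{k}\le\frac C{K_1},\qquad |\langle\zeta_b'',y_b\rangle|\le\frac{CRn^{3/2}}{k^2}=\frac{CR}{K_1^2}.\tag{4}$$
The second estimate determines the exponent in the choice of $k$.

### 5.2 Step 2: Linking the keys through locks

Let $\rho=1/100$. The $j$th lock is
$$g_j(w)=\psi\big(2-\|w-p_j\|^2/\rho^2\big),\qquad p_j=\Pi(z_j/2).$$
Put $\Psi(u)=\int_0^u\psi$ and $\lambda(u)=\Psi(u)-\Psi(u-k)$. Then $0\le\lambda\le k$ and $0\le\lambda'\le1$. Moreover, $\lambda=0$ on $(-\infty,0]$ and $\lambda'=1$ on $[1,k]$.

Draw independent $\xi_j$ uniformly from $\{\pm d^{-1/2}\}^d$. With $\langle v\rangle=\sqrt{1+\|v\|^2}$, set
$$\beta_j=\frac{\langle\xi_j,v_j\rangle}{\langle v_j\rangle},\qquad \theta_j=\langle\xi_j,v_j\rangle-\frac{\langle v_j\rangle}4,\qquad A_j=\psi(\theta_j),$$
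and let $A_0=1$ and $A_{J+1}=0$. Define
$$
\begin{aligned}
E_j&=\chi(\tau-jk)\,g_j(w)\,A_{j-1}+A_{j+1},\\
U_j&=\frac{\langle v_j\rangle}{128}-E_j(1+\beta_j)-\lambda(\theta_j)\Big(1+\frac2k\lambda(\tau-jk)\Big),\\
U&=-\tau+2\Psi(\tau-k)+\sum_{j=1}^JU_j.
\end{aligned}
$$
For a constant $\delta\in(0,1]$, the objective is
$$\bar f(x,y)=\frac12\|t-\tau\mathbf e\|^2+\frac12\|w\|^2+\delta U+\langle\zeta(t)-w,y\rangle-\frac12\|y\|^2.\tag{5}$$
Its degree is at most $s$.

**Lemma 1 (Membership).** *There are absolute constants $\bar L$ and $C_w$, independent of $K_1\ge4$ and $\delta\le1$, such that $\bar f\in\mathcal M(\bar L,1,6Jk)$ and $\|\nabla_wU\|\le C_w$ for every realization.*

The proof is in Appendix A. Fix
$$\delta=\frac{\rho}{2(1+C_w)},\qquad\gamma=\frac\delta{1000},\qquad\nu=\frac\delta{4R}.$$
Then take $K_1$ large enough that $\|D\zeta\|\le\nu$ and that the right side of (6) below is less than $1/2$.

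### 5.3 Step 3: Excluding early stationary points

Call the index $j$ *set* if $\theta_j>k$.

**Lemma 2 (Memory).** *Suppose $\|\nabla_{v_j}U\|<1/1000$. Then either $j$ is set or $\theta_j<1$. If in addition $E_j\ge1$, then $j$ is set.*

This is also proved in Appendix A.

**Lemma 3 (Nonstationarity).** *If $\theta_J\le0$, then $\|\nabla\bar\Phi(x)\|\ge\gamma$.*

*Proof.* We have $\nabla\bar\Phi(x)=\nabla_x\bar f(x,y^*)$, where $y^*=\Pi(\zeta(t)-w)$ and $\|y^*\|\le R$. Suppose this gradient has norm less than $\gamma$. Then Lemma 2 applies to every $j$. If $j+1$ is set, then $E_j\ge1$, so $j$ is set. Since $J$ is not set, the set indices are exactly $1,\dots,i-1$ for some $i\le J$.

It follows that $\lambda(\theta_j)/k$ is within $1/k$ of $\mathbf 1\{j<i\}$. The nonnegative numbers $\lambda'(\tau-jk)=\psi(\tau-jk)-\psi(\tau-(j+1)k)$ telescope, and their sum is at most $1$. The terms containing $\chi'$ contribute at most $C/k$. Therefore
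$$\big|\partial_\tau U+1-2\psi(\tau-ik)\big|\le C/k.\tag{6}$$
The derivative of $\bar\Phi$ in the $(\tau,t)$-direction $(1,\mathbf e)$ is $\delta\,\partial_\tau U+\langle D\zeta(t)\mathbf e,y^*\rangle$. Thus $|\partial_\tau U|\le(\sqrt2\gamma+\nu R)/\delta<1/2$. By (6), $0<\psi(\tau-ik)<1$, so $\tau\in(ik,ik+1)$. In particular, $\chi(\tau-ik)=1$ and $\zeta(\tau\mathbf e)=z_i$.

The $t$-gradient gives $\|t-\tau\mathbf e\|\le\gamma+\nu R\le1$, and hence $\|\zeta(t)-z_i\|\le\nu$. The $w$-gradient now gives
$$\|w-\Pi(z_i-w)\|\le\gamma+\delta C_w+\nu\le\rho.$$
The map $w\mapsto w-\Pi(z_i-w)$ is $1$-strongly monotone. A coordinatewise check shows that it vanishes at $p_i$. So $\|w-p_i\|\le\rho$ and $g_i(w)=1$. Since $A_{i-1}=1$, we obtain $E_i\ge1$. Lemma 2 then makes $i$ set, a contradiction. ∎

### 5.4 Step 4: Counting calls

A call *opens lock $j$* if $\tau\in W_j$ and $\|w-p_j\|<\sqrt2\rho$.

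**Lemma 4 (Every lock is needed).** *For an algorithm making at most $JV$ calls, the probability that its output has $\theta_J>0$ while some lock was never opened is at most $0.01$.*

*Proof.* Consider an auxiliary run with the same randomness. At each call, replace the functions $A_j$ and $\lambda(\theta_j)$ by zero for all $j\in[J]$ not previously *exposed*. The call exposes $j$ if, after this replacement, $\chi(\tau-jk)g_j(w)A_{j-1}>0$. Indices are exposed in increasing order, and exposing $j$ opens lock $j$.

Before $j$ is exposed, $\xi_j$ occurs only in $E_j(1+\beta_j)$, and $E_j=0$ at the query. Since $E_j$ is smooth and nonnegative, its gradient vanishes too. Consider the queries up to and including the first one that exposes $j$, or all queries and the output if none does. These points do not depend on $\xi_j$.

By Hoeffding's inequality, each of them has $\langle\xi_j,v_j\rangle>\|v_j\|/4$ with probability at most $e^{-d/32}$. The union of these events over all points and indices has probability at most $J(JV+1)e^{-d/32}\le0.01$.

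Outside this union, every deleted function vanishes near the query, so the auxiliary and true runs coincide. An output with $\theta_J>0$ then implies that $J$, and hence every index, was exposed. ∎

Charge window $j$ the amount
$$\mathbf 1\{\tau\in W_j\}+\frac1\ell\,\#\{b:\sqrt\ell\,t_b\in W_j\}$$
for each call. The charges for one call sum to at most $2$.

**Lemma 5 (Cost of one lock).** *For each $j$, the probability that some call opens lock $j$ while the total charge to window $j$, including that call, is at most $V$ does not exceed $0.97$.*

Appendix B gives the proof.

*Proof of Proposition 1.* With at most $JV/200$ calls, some window $j$ has expected charge at most $V/100$. Its charge exceeds $V$ with probability at most $0.01$. By Lemma 5, lock $j$ stays closed with probability at least $0.02$. By Lemma 4, the output has $\theta_J\le0$ with probability at least $0.01$. Lemmas 1 and 3 finish the proof. ∎

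### 5.5 Proof of the lower bounds

Set $L_0=L/\bar L^2$, $\alpha_x=400\varepsilon/(\gamma L_0)$, and $\alpha_y=\alpha_x\sqrt{L_0/\mu}$. On the box $\alpha_y\mathcal Y$, define
$$f(x,y)=L_0\alpha_x^2\,\bar f(x/\alpha_x,y/\alpha_y).$$
Its dual Hessian is $-\mu I$. By (3), $\alpha_y\ge\alpha_x$, so $f$ is $L$-smooth. Its cross derivative has norm at most $\bar L\sqrt{\mu L_0}=\sqrt{\mu L}$.

With $C_1=(400\bar L/\gamma)^2$, we have $L_0\alpha_x^2=C_1\varepsilon^2/L$. The normalized gap budget is therefore $T/C_1$, and the normalized variance is
$$V=\frac{\sigma^2}{\mu L_0\alpha_x^2}=\frac B{C_1}\ge1.$$
By (Z2), $\mathbb E\|\nabla\bar\Phi\|\ge\gamma/100$ implies $\mathbb E\|\nabla\Phi_\eta\|\ge2\varepsilon$. If this holds on average over a random instance, it holds for some fixed instance.

*The term $B$.* Take $\bar f(w,y)=w^2/2+(z-w)y-y^2/2$ on $\mathbb R\times[-1,1]$, with $z$ uniform in $\{\pm1\}$. Its gap is $1/2$, and $\bar\Phi$ is $1$-strongly convex with minimizer $z/2$. The primal gradient does not depend on $z$. After at most $V/4$ calls with Gaussian noise, the two transcript laws have relative entropy at most $1/2$. By Pinsker's inequality, the output fails to have the sign of $z$ with probability at least $1/4$. Thus $\mathbb E|\bar\Phi'(\hat w)|\ge1/8$, and $\Omega(B)$ calls are necessary.

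*The main term.* For $s\le B$, we have $k\le K_1(2B/s)^{3/4}$. Let $J=\lfloor T/(6C_1k)\rfloor$. If $J\ge1$, Proposition 1 gives the lower bound $\Omega(TB/k)$. If $J=0$, then $TB/k=O(B)$. In both cases the number of calls is
$$\Omega\big(B+Ts^{3/4}B^{1/4}\big).\tag{7}$$
For Theorem 1, take $s=1$ and $\ell=\lceil200\log(5V)\rceil$. For Theorem 2, take $\ell=1$ and $s=\min\{m,\lfloor B\rfloor\}$, which is at least $200\log(5V)$ when $C_0$ is large. ∎

## 6 Matching the Lower Bounds

Delete any dual coordinate whose interval is a single point. Let $D_i>0$ be the remaining side lengths, and put $\|e\|_{\mathcal Y}=\sum_iD_i|e_i|$. Then $\langle e,y-y'\rangle\le\|e\|_{\mathcal Y}$ for all $y,y'\in\mathcal Y$.

For any vector $z$, two calls give $Dq(x)^\top z$: query the center of the box and a small displacement of it along $z$. The $2s$ vectors $z=(i^a)_i$, $0\le a<2s$, determine every $s$-sparse column of $Dq(x)$, because any $2s$ columns of this Vandermonde matrix are independent. Also $\nabla H(x)=\nabla_xf(x,0)$. Hence $\nabla H(x)$ and $Dq(x)$ cost $O(s)$ calls on $\mathcal S_s$ and $O(m)$ calls on $\mathcal D_m$. Only the value $q(x)$ must be estimated.

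### 6.1 Descent with an inexact residual

Given $x$, a radius $r$, and an estimate $\hat q$, let
$$x^+\in\operatorname*{arg\,min}_{\|z-x\|\le r}\ \max_{y\in\mathcal Y}\Big\{\langle\nabla H(x),z-x\rangle+\langle\hat q+Dq(x)(z-x),y\rangle-\frac\mu2\|y\|^2\Big\}.\tag{8}$$

**Lemma 6 (Descent).** *If $\hat q-q(x)=e+e'$, then*
$$\frac r4\|\nabla\Phi_\eta(x)\|\le\Phi(x)-\Phi(x^+)+\frac32Lr^2+\frac{\|e\|^2}{2\mu}+\|e'\|_{\mathcal Y}.$$

*Proof.* Let $\mathcal L(\cdot,y)$ be the linearization of $f(\cdot,y)$ at $x$. On the ball in (8), $|\mathcal L-f|\le Lr^2/2$. Up to a constant, the objective in (8) is $\mathcal L(z,y)+\langle e+e',y\rangle$, and it has a saddle point $(x^+,\hat y)$. For all feasible $z$ and $y$, strong concavity gives
$$\mathcal L(x^+,y)\le\mathcal L(z,\hat y)+\langle e+e',\hat y-y\rangle-\frac\mu2\|y-\hat y\|^2.$$
Young's inequality and maximization over $y$ yield
$$\Phi(x^+)\le\min_{\|z-x\|\le r}\Phi(z)+Lr^2+\frac{\|e\|^2}{2\mu}+\|e'\|_{\mathcal Y}.$$

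Let $z^*$ attain the minimum defining $\Phi_\eta(x)$, and let $h=\|z^*-x\|$. Then $\|\nabla\Phi_\eta(x)\|=2Lh$ and $\Phi(z^*)+Lh^2\le\Phi(x)$. If $h\ge r$, convexity of $\Phi+\frac L2\|\cdot-x\|^2$ gives
$$\Phi\big(x+\tfrac rh(z^*-x)\big)\le\Phi(x)-Lrh/2.$$
If $h<r$, use $z=x$. In either case the minimum over the ball is at most $\Phi(x)-Lrh/2+Lr^2/2$, which proves the claim. ∎

### 6.2 Integrating along chords

**Lemma 7 (Chord estimates).** *There is $\omega\ge1$, of order $s^{4/3}$ on $\mathcal S_s$ and of order $m$ on $\mathcal D_m$, with the following property. For any $x,u$ and integer $n\ge1$, at most $\omega n$ calls produce $\hat d$ with*
$$\mathbb E\|\hat d-q(x+u)+q(x)\|_{\mathcal Y}\le L\|u\|^2n^{-3/2}.$$

The difficulty is that joint smoothness controls the curvature of $q$ in a weighted $\ell_1$ norm, where independent errors need not cancel. Appendix C restores cancellation through sparsity on $\mathcal S_s$ and through multilevel sketching on $\mathcal D_m$.

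**Algorithm 1.** Let $r=\varepsilon/(24L)$, $K=\lceil192T\rceil$, and $x^0=0$. Let $k=2^p$ be the largest power of two not exceeding $\max\{1,(B/\omega)^{3/4}\}$. For $t=0,\dots,K-1$:

1. If $k$ divides $t$, let $\hat q^t$ be the average of $\lceil576B\rceil$ dual answers at $(x^t,0)$.
2. Otherwise, let $2^l$ be the largest power of two dividing $t$. Obtain $\hat q^t$ by adding to $\hat q^{t-2^l}$ the chord estimate from $x^{t-2^l}$ to $x^t$, with $n_l=\lceil4\cdot2^{4l/3+(p-l)/6}\rceil$.
3. Compute $x^{t+1}$ from (8).

Return a uniformly chosen point among $x^0,\dots,x^{K-1}$.

### 6.3 Proof of the upper bounds

Write $\hat q^t-q(x^t)=e+e'$, where $e$ is the error of the latest direct measurement. Then
$$\frac{\mathbb E\|e\|^2}{2\mu}\le\frac{\sigma^2}{1152\mu B}=\frac{Lr^2}2.$$
The remainder $e'$ contains at most one chord error from each level $l<p$. A level-$l$ chord has length at most $2^lr$. Applying Lemma 7 conditionally on the past,
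$$\mathbb E\|e'\|_{\mathcal Y}\le\frac{Lr^2}8\sum_{l<p}2^{-(p-l)/4}\le Lr^2.$$
Summing Lemma 6 gives $\mathbb E\|\nabla\Phi_\eta(\hat x)\|\le4G/(rK)+12Lr\le\varepsilon$.

Direct measurements use $O(B+BK/k)$ calls, and derivatives at the iterates use $O(K\omega)$. There are at most $K/2^l$ chords of level $l$. Together the chords use at most
$$\sum_{l<p}\frac K{2^l}\,\omega n_l\le5K\omega k^{1/3}\sum_{l<p}2^{-(p-l)/6}=O(K\omega k^{1/3})$$
calls. By the choice of $k$, the total is
$$O\big(B+T\omega+T\omega^{3/4}B^{1/4}\big).\tag{9}$$
This proves the upper bound in Theorem 1, and in Theorem 2 for $m\le B$. For $m\ge B$ and $\sigma\ge\varepsilon$, use (Z1). ∎

## 7 Conclusion

For dual-quadratic problems of bounded degree, an exact primal gradient lowers the optimal leading term from $\kappa\varepsilon^{-4}$ to $\kappa^{1/4}\varepsilon^{-5/2}$. At degree four and above, zero-respecting methods cannot realize this gain. With dense coupling, the gain disappears once the dual dimension reaches $\kappa\sigma^2/\varepsilon^2$.

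Three cases are not settled here. For growing degree $s\le B^{3/4}$, (7) and (9) place the degree factor between $s^{3/4}$ and $s$. Theorem 2 gives no matching lower bound below logarithmic dual dimension. Finally, the objective in [17] is also separable in $x$ for fixed $y$. Our algorithm covers that subclass, but our hard instance does not belong to it.

## A Verification of the Objective

*Proof of Lemma 1.* The functions $\langle v_j\rangle,\beta_j,\theta_j,A_j,g_j,\chi,\lambda$ have first and second derivatives bounded by absolute constants. The functions $\beta_j,A_j,g_j,\chi,\lambda/k$ are themselves bounded by $1$. The product rule gives $\|\nabla^2U_j\|\le C$.

Each $v_j$ occurs in at most three summands. The summand $U_j$ is locally independent of $(\tau,w)$ unless $\tau\in[jk-k/2,jk+k+1]$, which holds for at most two indices. Summing the quadratic forms gives $\|\nabla^2U\|\le C$. Together with (4), this bounds $\|\nabla^2\bar f\|$ by an absolute constant $\bar L$. The windows are disjoint, so $\|\nabla_wU\|\le C_w$.

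We have $-\tau+2\Psi(\tau-k)\ge-k-1$ and $U_j\ge-4-3k$. Since $\zeta$ is bounded and (5) contains $\|w\|^2/2$, every $\bar f(\cdot,y)$ is bounded below. At the origin, $\zeta=0$ and $U=J/128$. The primal-dual gap is thus at most $J/128+k+1+J(4+3k)\le6Jk$. ∎

*Proof of Lemma 2.* Drop the index $j$ and write $\bar v=v/\langle v\rangle$. Treating $\theta$ as a separate argument of $U$, let $\Lambda=-\partial U/\partial\theta$. Every occurrence of $A_j$ in $U$ has a nonpositive coefficient, so $\Lambda\ge\lambda'(\theta)\ge0$. Differentiation gives
$$\nabla_vU=\frac{\bar v}{128}-\frac E{\langle v\rangle}(\xi-\beta\bar v)-\Lambda\Big(\xi-\frac{\bar v}4\Big).$$
Since $1-\beta^2\ge\langle v\rangle^{-2}$,
$$-\langle\nabla_vU,\xi\rangle\ge-\frac1{128}+\frac E{\langle v\rangle^3}+\frac34\Lambda.$$
This excludes $\theta\in[1,k]$, where $\Lambda\ge1$. It also excludes the case $E\ge1$ and $\langle v\rangle\le4$.

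It remains to exclude the case $\theta<1$ and $\langle v\rangle>4$. Then $\beta<1/2$ and $\|\bar v\|^2>15/16$, and
$$\langle\nabla_vU,\bar v-\xi\rangle=\frac{\|\bar v\|^2-\beta}{128}+\frac E{\langle v\rangle}\Big(1-\beta^2-\frac\beta{\langle v\rangle^2}\Big)+\Lambda\Big(1-\frac{5\beta}4+\frac{\|\bar v\|^2}4\Big).$$
The last two terms are nonnegative, and $\|\bar v-\xi\|\le2$. Hence $\|\nabla_vU\|\ge7/4096>1/1000$. ∎

## B The Cost of One Lock

*Proof of Lemma 5.* Fix the algorithm's seed, all the $\xi_i$, and the amplitudes of all other windows. Write $a=(a_{jbc})_{b,c}\in\mathbb R^{nm}$ and $z=z_j=Za$, so that $ZZ^\top=I/m$.

Run the algorithm with $g_j$ replaced by zero. Stop before any call that would raise the charge to window $j$ above $V$. Until it stops, this run has the same queries as the true run, up to and including the first opening of lock $j$. It therefore suffices to bound the probability of an opening in this run. Let $\mathcal T$ be its transcript.

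**The posterior.** An answer depends on $a$ only through blocks $b$ with $\sqrt\ell\,t_b\in W_j$. There are at most $\ell V$ such pairs of a call and a block. Each pair supplies:

- one exact linear functional of a single $a_{bc}$, namely $\langle\zeta_b'(t_b),y_b\rangle$;
- one observation $o=(nm)^{-1/2}\sum_c\phi_ca_{bc}+\mathcal N(0,(V/m)I_s)$, with known weights $\phi_c\in[0,1]$.

Apply Bayes' rule and Fubini's theorem after each observation. By induction, the posterior of $a$ lives on an affine space with direction space $\mathcal K=\bigoplus_{b,c}\mathcal K_{bc}$, of codimension at most $\ell V$. Its density there is proportional to $e^{-P}$ inside the open cube and is zero outside, where
$$P(a)=-2\sum_{\iota=1}^{nm}\log\cos\frac{\pi a_\iota}2+\frac m{2V}\sum_{\text{observations}}\Big\|o-\frac1{\sqrt{nm}}\sum_c\phi_ca_{bc}\Big\|^2.$$

**Posterior variance.** Let $Q=\bigoplus Q_{bc}$ be the orthogonal projector onto $\mathcal K$. Put $h_i=QZ^\top e_i$ for $i\in[m]$. In this appendix $z_i$ denotes the $i$th coordinate of $z$. Let $\bar z=\mathbb E[z\mid\mathcal T]$ and $\mathsf v=\mathbb E[\|z-\bar z\|^2\mid\mathcal T]$.

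The density has compact support and a Lipschitz gradient, because $\cos^2$ vanishes to second order at the endpoints. Integration by parts on the affine space gives
$$\mathbb E[(z_i-\bar z_i)\partial_{h_i}P\mid\mathcal T]=\partial_{h_i}z_i,\qquad\mathbb E[(\partial_{h_i}P)^2\mid\mathcal T]=\mathbb E[\partial_{h_i}^2P\mid\mathcal T].\tag{10}$$
Since $Q$ is block diagonal,
$$\sum_i\partial_{h_i}z_i=\frac{\dim\mathcal K}{nm}\ge1-\frac V{ns}\ge\frac12.$$
The first part of $P$ contributes at most $\frac1{nm}\sum_\iota\frac{\pi^2}2\sec^2(\pi a_\iota/2)$ to $\sum_i\partial_{h_i}^2P$. This bound has unconditional expectation $\pi^2$. Each observation contributes
$$\frac mV\Big\|\frac1{nm}\sum_c\phi_cQ_{bc}\Big\|_F^2\le\frac s{mV}=\frac1{\ell V},$$
so the observations contribute at most $1$ in total. Summing (10) and applying Cauchy–Schwarz,
$$\mathbb E\,\mathsf v\ge\frac1{4(\pi^2+1)}>\frac1{44}.$$

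**Guessing the key.** We have $\nabla^2P\succeq4I$. Under a $4$-strongly log-concave law, every $M$-Lipschitz function $F$ satisfies [9]
$$\operatorname{Var}F\le M^2/4,\qquad\mathbb P(F\le\mathbb EF-u)\le e^{-2u^2/M^2}.$$
Each $z_i$ is $m^{-1/2}$-Lipschitz in $a$, so $\mathsf v\le1/4$. Consequently,
$$\mathbb P(\mathsf v\ge0.01)\ge4(1/44-0.01)>0.05.$$

Fix a transcript with $\mathsf v\ge0.01$. For any fixed $w$, the function $F=\|z-2w\|$ is $m^{-1/2}$-Lipschitz in $a$. Its posterior mean is at least $\sqrt{0.01-1/(4m)}\ge0.09$. Hence $\mathbb P(F\le0.04\mid\mathcal T)\le e^{-m/200}$.

The transcript contains at most $V$ queries with $\tau\in W_j$, and $Ve^{-m/200}\le1/5$. With unconditional probability at least $0.04$, all of them therefore have $\|w-z/2\|>0.02$.

**The projection.** We have $\mathbb Ez_i^4\le3/m^2$, and $(|u|-b)_+\le u^2/b$ for $b>0$. Thus $\mathbb E\|p_j-z/2\|^2\le3/(16R^2)$. By Markov's inequality, $\|p_j-z/2\|>0.005$ with probability at most $0.01$. So with probability at least $0.03$, every query with $\tau\in W_j$ has $\|w-p_j\|>0.015>\sqrt2\rho$, and the lock stays closed. ∎

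## C Proof of the Chord Estimates

*Proof of Lemma 7.* Assume $u\ne0$, and define on $[0,1]$
$$g(\theta)=\frac{\operatorname{diag}(D_i)\,Dq(x+\theta u)\,u}{2L\|u\|^2},\qquad I=\int_0^1g.$$
It suffices to estimate $I$ with expected $\ell_1$ error at most $n^{-3/2}/2$.

Subtracting the primal Hessians at opposite vertices of the box gives $\|\sum_i\pm D_i\nabla^2q_i\|\le2L$ for every choice of signs. Adjacent vertices give $\|D_i\nabla^2q_i\|\le2L$, and this matrix is supported on $S_i\times S_i$. Therefore
$$\|g'\|_1\le1,\qquad|g_i'|\le b_i:=\|u_{S_i}\|^2/\|u\|^2.\tag{11}$$

### C.1 Bounded degree

Here $\sum_ib_i\le s$. Draw $\theta_c$ independently and uniformly from $[(c-1)/n,c/n]$, and put $\hat I=n^{-1}\sum_cg(\theta_c)$. This estimate is unbiased and uses $O(sn)$ calls.

Let $X_{ic}=g_i(\theta_c)-g_i((c-1)/n)$. By (11), $|X_{ic}|\le b_i/n$ and $\sum_{i,c}|X_{ic}|\le1$. Independence and Cauchy–Schwarz give
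$$\mathbb E\|\hat I-I\|_1\le\frac1n\sum_i\Big(\sum_c\mathbb EX_{ic}^2\Big)^{1/2}\le n^{-3/2}\sum_i\Big(b_i\sum_c\mathbb E|X_{ic}|\Big)^{1/2}\le\sqrt s\,n^{-3/2}.$$
Replacing $n$ by $\lceil2s^{1/3}\rceil n$ proves the claim.

### C.2 Bounded dual dimension

We may take $m$ to be the actual dual dimension. One linear functional of $g(\theta)$ costs two calls.

The Garnaev–Gluskin theorem [6] states that, for $1\le b\le m$, there is a linear map $A:\mathbb R^m\to\mathbb R^b$ such that
$$\|v\|^2\le Cb^{-1}\log(em/b)\|v\|_1^2\qquad\text{for all }v\in\ker A.$$
To estimate a vector $v$, measure $Av$ and choose $v^0$ of least $\ell_1$ norm with $Av^0=Av$. Then $\|v-v^0\|_1\le2\|v\|_1$. Next, read $b$ independent uniform coordinates $i_1,\dots,i_b$ of $v$, and set
$$\hat v=v^0+\frac mb\sum_{a=1}^b(v-v^0)_{i_a}e_{i_a}.$$
This uses $2b$ functionals, is unbiased, and satisfies
$$\mathbb E\|\hat v-v\|^2\le\frac mb\|v-v^0\|^2\le\frac{Cm\log(em/b)}{b^2}\|v\|_1^2.\tag{12}$$

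Let $g^{(l)}$ be the left-endpoint step approximation of $g$ on $n2^l$ equal cells, and let $I_l=\int g^{(l)}$. Let $\bar l\ge0$ be least with $4^{\bar l}\ge m$. We estimate the parts of
$$I=I_0+\sum_{l=1}^{\bar l}(I_l-I_{l-1})+(I-I_{\bar l})$$
independently and without bias.

1. Compute $I_0$ exactly with $mn$ functionals.
2. The difference $I_l-I_{l-1}$ is $(n2^l)^{-1}$ times a sum of $n2^{l-1}$ increments of $g$, each of $\ell_1$ norm at most $(n2^l)^{-1}$. Estimate each increment independently using (12), with $b=\lceil m2^{-5l/4}\rceil$. The mean squared Euclidean error of this level is at most $Cl2^{-l/2}/(mn^3)$. It uses $O(mn2^{-l/4}+n2^l)$ functionals.
3. For the last part, average $mn$ independent copies of $m\big(g_i(\theta)-g^{(\bar l)}_i(\theta)\big)e_i$, with $i$ and $\theta$ uniform. Each copy has second moment at most $m/(n^24^{\bar l})\le n^{-2}$. The mean squared error is at most $1/(mn^3)$.

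The costs sum to $O(mn)$, and the mean squared errors sum to $O(1/(mn^3))$. Since $\|\cdot\|_1\le\sqrt m\|\cdot\|$, the expected $\ell_1$ error is $O(n^{-3/2})$. Multiplying $n$ by an absolute constant completes the proof. ∎
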